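# The Price of Efficiency in the Personalized Shuffle Model: Single-Message Bounds and the Arithmetic Kakeya Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

When users choose their own local privacy budgets, an accurate aggregator weights each report according to its sender's budget. Shuffling hides which budget produced which report. The frequency estimator of Chen, Cao and Ge (2024) gives up the weights: it attains $\mu$-Gaussian differential privacy with $\mu=O(n^{-1/2})$, but loses a constant factor in variance.

We determine how far this can be improved by noninteractive single-message protocols whose pure local budgets are spread over a fixed interval $[\epsilon_-,\epsilon_+]\subset(0,\infty)$. We require mean squared error within a factor $1+\eta$ of the unshuffled optimum, where $n^{-1/5}\le\eta\le\eta_0$ and $\eta_0$ is a small constant. For frequency estimation on a fixed number $k$ of symbols, with $e^{2\epsilon_-}>(k-1)(k-2)/2$ (automatic for $k\le3$), the best possible $\mu$ satisfies
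$$n\mu^2=\Theta\big(\eta^{-(k-1)/(2k)}\big).$$
The lower bound covers all randomizers with finite message sets and all estimators. In the matching protocol, each user reveals a rounded budget with one digit erased.

For the mean of ratings in $\{1,\dots,k\}$, with sufficiently large budgets and error measured near the uniform distribution, we prove $n\mu^2=\eta^{-\kappa_k/2+o(1)}$, where $\kappa_k$ is the arithmetic Kakeya exponent of $k$-term progressions. The arithmetic Kakeya conjecture is therefore equivalent to a statement about optimal privacy amplification.

## Introduction

In the shuffle model (Bittau et al. 2017), users randomize their data and a shuffler removes the order of their reports. If all $n$ users apply one randomizer with a fixed local budget, the central privacy loss has order $n^{-1/2}$ (Erlingsson et al. 2019; Balle et al. 2019; Feldman, McMillan and Talwar 2022). For i.i.d. data this costs no accuracy, because the multiset of reports is a sufficient statistic. Later work allows personalized budgets $\epsilon_i$ (Liu et al. 2023, 2024). In the generalized shuffle framework (GSPA) of Chen, Cao and Ge (2024), budgets and reports are shuffled separately, so the aggregator learns both multisets but not how they pair up.

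However, with personalized budgets the pairing carries statistical information. For binary randomized response, the optimal weight of report $i$ is $t_i=\tanh(\epsilon_i/2)$. Algorithm 2 of Chen, Cao and Ge uses equal weights. On balanced data its variance exceeds the optimum by the factor $n\sum t_i^2/(\sum t_i)^2$, which is about $1.26$ for their budget distribution $U(0.01,2)$. Attaching exact budgets to the reports removes the excess but identifies the senders. Attaching rounded budgets gives excess $\eta$ with $n\mu^2=O(\eta^{-1/2})$. We find the best trade-off for noninteractive single-message protocols, with pure budgets spread over a fixed interval and $n^{-1/5}\le\eta\le\eta_0$.

Firstly, we show that an accurate and private protocol yields a small set containing dilates of a fixed pattern at many scales (Theorem 1). This holds whenever randomized response is the strictly optimal local randomizer, a condition called (R) below. We also show that a group of users can jointly hide a report even when their randomizers differ (Theorem 2).

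Secondly, we apply these results to two tasks under (R). For frequency estimation the optimum is $n\mu^2=\Theta(\eta^{-(k-1)/(2k)})$ (Theorem 3). For binary data, where (R) always holds, this reads
$$\mu=\Theta\big(\eta^{-1/8}n^{-1/2}\big).$$
Thus no protocol in this class removes the excess variance of GSPA while keeping its $n^{-1/2}$ rate. For mean estimation near the uniform distribution, the optimal exponent is half of an arithmetic Kakeya exponent (Theorem 4).

## Preliminaries

**Definition 1 (Protocol).** User $i$ holds $x_i\in[k]$ and a budget $\epsilon_i$. The user independently sends one message $Y_i\sim R_i(\cdot\mid x_i)$ from a finite set $\mathcal Y$ of arbitrary size, where $R_i(y\mid x)\le e^{\epsilon_i}R_i(y\mid x')$ for all $x,x',y$. The aggregator knows the budgets and randomizers, and observes the multiset $H$ of messages.

Our lower bound lets each $R_i$ depend on all the budgets. In our constructions $R_i$ depends only on $\epsilon_i$ and public parameters, and the aggregator needs only the multiset of budgets, as in GSPA.

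**Definition 2 (Spread Budgets).** Fix $0<\epsilon_-<\epsilon_+<\infty$ and $\Lambda\ge1$. Budgets in $[\epsilon_-,\epsilon_+]$ are *spread* if every subinterval of length $h\ge n^{-1/2}$ contains between $hn/\Lambda$ and $\Lambda hn$ of them.

Independent uniform budgets are spread with high probability, for a suitable $\Lambda$.

Fix $k\ge2$ distinct points $v_1,\dots,v_k\in\mathbb Z^d$, called the *pattern*. The data are i.i.d. with law $\theta$, and the target is $\psi(\theta)=\sum_x\theta(x)v_x$. Frequency estimation is the case $v_x=e_x$, and mean estimation is the case $v_x=x$. Let $u$ be the uniform distribution on $[k]$, and put
$$a_x=v_x-\psi(u),\qquad \sigma^2=\frac1k\sum_x\|a_x\|^2,\qquad t(\epsilon)=\frac{e^\epsilon-1}{e^\epsilon+k-1}.$$
Write $t_i=t(\epsilon_i)$, $t_\pm=t(\epsilon_\pm)$ and $T=\sum_it_i^2$.

Randomized response ($k$-RR) outputs $Z_i=x_i$ with probability $t_i$, and a uniform symbol otherwise. Without a shuffler, the estimator $\psi(u)+T^{-1}\sum_it_ia_{Z_i}$ is unbiased and has mean squared error $\sigma^2/T$ at $u$.

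**Definition 3 (Efficiency).** A protocol is *$\eta$-efficient* if some estimator $\hat\psi(H)$ satisfies
$$\sup_{\|\theta-u\|_\infty\le n^{-1/3}}\mathbb E_\theta\|\hat\psi-\psi(\theta)\|^2\le(1+\eta)\frac{\sigma^2}{T}.$$

Under (R), the benchmark $\sigma^2/T$ is optimal up to a factor $1+O(n^{-1/3})$, even if messages identify their senders. This follows from (6) and (7) in the Appendix.

**Definition 4 (Kakeya Exponent).** A set $V\subset\mathbb Z^d$ *realizes* an integer $w$ if some $c_w\in\mathbb Z^d$ satisfies $c_w+wv_z\in V$ for every $z\in[k]$. Let $K(L)$ be the least size of a set realizing $0,\dots,L-1$, and let
$$\kappa=\lim_{L\to\infty}\frac{\log K(L)}{\log L}.$$

The function $K$ is nondecreasing, and sets of the form $V+LV'$ show that $K(LL')\le K(L)K(L')$. Hence the limit exists and $K(L)\ge L^\kappa$. Also $K(L)\le kL$, so $\kappa\le1$.

**Standing assumptions.** The budgets are spread and $n^{-1/5}\le\eta\le\eta_0$. The constant $\eta_0$ is sufficiently small, so $n$ is large. Unless stated otherwise, constants depend only on the pattern, $\epsilon_\pm$ and $\Lambda$. Since $t$ is bi-Lipschitz on $[\epsilon_-,\epsilon_+]$, a subinterval of $[t_-,t_+]$ of length $h\ge n^{-1/4}$ contains $\Theta(hn)$ of the $t_i$. For a random vector, $\operatorname{Var}$ denotes the trace of its covariance.

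### Privacy Tools

**Definition 5 (Gaussian Differential Privacy; Dong, Roth and Su 2022).** A protocol is *$\mu$-GDP* if the laws $P,Q$ of $H$ on any two datasets differing in one entry satisfy, for all $\epsilon\ge0$,
$$\sum_h\big(P(h)-e^\epsilon Q(h)\big)_+\le\delta_\mu(\epsilon):=\Phi\Big(-\frac\epsilon\mu+\frac\mu2\Big)-e^\epsilon\Phi\Big(-\frac\epsilon\mu-\frac\mu2\Big).$$

Let $\mu^*(\eta)$ be the infimum of $\mu$ over $\eta$-efficient $\mu$-GDP protocols. Our lower bounds use only the consequence $\mathrm{TV}(P,Q)\le\mu$.

For a budget $\epsilon$, with $t=t(\epsilon)$, and a nonempty proper subset $A\subset[k]$, define
$$q_A(x)=\frac{1+(e^\epsilon-1)\mathbf 1[x\in A]}{k+(e^\epsilon-1)|A|},\qquad s_A=\sum_xq_A(x)a_x,$$
$$\operatorname{gap}(A)=t\sum_xq_A(x)\|a_x\|^2-t(1-t)\sigma^2-\|s_A\|^2 .$$
For singletons, $q_{\{z\}}=te_z+(1-t)u$, $s_{\{z\}}=ta_z$, and the gap is zero. The next lemma is the staircase decomposition of Kairouz, Oh and Viswanath (2016).

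**Lemma 1.** For every randomizer $R$ with budget $\epsilon$, there is a law $P_0$ on pairs $(Z,Y)$, with $Z$ a nonempty proper subset of $[k]$, such that $R(y\mid x)=k\sum_AP_0(A,y)q_A(x)$. Moreover,
$$\mathbb E_0q_Z=u,\qquad \mathbb E_0s_Z=0,\qquad \mathbb E_0\|s_Z\|^2=t^2\sigma^2-\mathbb E_0\operatorname{gap}(Z).$$

**Proof.** The vector $R(y\mid\cdot)$ lies in a cube $[c,ce^\epsilon]^k$. Each vertex of this cube is a nonnegative multiple of some $q_A$ or of $\sum_zq_{\{z\}}$. This gives the representation with $P_0\ge0$. Summing over $y$ gives $\sum_{A,y}P_0(A,y)q_A=u$, so $P_0$ has mass one. The other identities follow by linearity. ∎

The quantity $\mathbb E_0\|s_Z\|^2$ is a Fisher information. The following condition makes $k$-RR its unique maximizer among staircase mechanisms.

**Condition (R).** For all $\epsilon\in[\epsilon_-,\epsilon_+]$ and all $A$ with $2\le|A|<k$, we have $\operatorname{gap}(A)>0$.

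**Lemma 2.** For every pattern, (R) holds once $\epsilon_-$ is large enough. For frequency estimation, it holds if $e^{2\epsilon_-}>(k-1)(k-2)/2$.

**Proof.** As $\epsilon\to\infty$, the gap tends to the variance of $a_x$ for uniform $x\in A$. This is positive when $|A|\ge2$.

For frequencies we use the subset-size comparison familiar from Ye and Barg (2018). Here $\operatorname{gap}(A)=\|s_{\{1\}}\|^2-\|s_A\|^2$ and
$$\|s_A\|^2=\frac{(e^\epsilon-1)^2}{k\,(r_{|A|}e^{2\epsilon}+2e^\epsilon+1/r_{|A|})},\qquad r_j=\frac j{k-j}.$$
For $|A|\ge2$, the gap is positive exactly when $e^{2\epsilon}>1/(r_1r_{|A|})$. The strongest requirement comes from $|A|=2$. ∎

## Privacy Analysis of Efficient Protocols

### Limit of the Amplification Effect

**Theorem 1 (Central Privacy Lower Bound).** Assume (R), and let $L=\lceil\eta^{-1/2}\rceil$. If an $\eta$-efficient protocol is $\mu$-GDP, then some $V\subset\mathbb Z^d$ of size $O(1+n\mu^2)$ realizes $\Omega(L)$ of the integers $0,\dots,L-1$.

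To see the idea, suppose the estimator is a sum $\sum_if(Y_i)$. Efficiency forces $f(Y_i)\approx c_i+t_iv_{Z_i}$, after scaling, for some offsets $c_i$. Privacy forces most of these values to lie in $O(1+n\mu^2)$ small clusters. The main work is to extract such a function $f$ from an arbitrary estimator.

The first lemma records what efficiency and privacy provide. Its proof is in the Appendix.

**Lemma 3.** In the setting of Theorem 1, suppose $n\mu^2\le\eta^{-1/2}$. There are a set $I$ of $N\ge n/8$ users, independent pairs $(Z_i,Y_i)\in[k]\times\mathcal Y$ for $i\in I$, a distribution $\nu$, and a number $1\le M=O(1+n\mu^2)$ such that:

- (a) $\mathbb P(Z_i=z)\ge p:=1/(2k)$ for all $i,z$;
- (b) the law $m_i$ of $Y_i$ satisfies $m_i\le M\nu$;
- (c) $\mathbb E\operatorname{Var}\big(\sum_{i\in I}t_iv_{Z_i}\mid H_I\big)=O(\eta N)$, where $H_I$ is the multiset of the $Y_i$.

For signed measures on multisets, let $*$ denote convolution under multiset union. It is commutative and satisfies $\|\alpha*\beta\|_1\le\|\alpha\|_1\|\beta\|_1$. For $U\subseteq I$, let $P_U$ be the convolution of the $m_j$ with $j\in U$. Call a signed measure $\xi$ on $\mathcal Y$ a *perturbation of $i$* if it has total mass zero and $|\xi|\le m_i$. Set
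$$\Delta(i,U)=\max\{\|\xi*P_U\|_1:\ \xi\text{ is a perturbation of }i\}.$$
The next lemma says that the crowd hides every perturbation of a typical user. Its proof compares a permutation mixture with an i.i.d. law, in the spirit of Han and Niles-Weed (2024).

**Lemma 4.** Under (b), every $U\subseteq I$ satisfies
$$\sum_{i\in U}\Delta(i,U\setminus\{i\})^2\le4M(1+\ln N).$$

**Proof.** Choose maximizing perturbations $\xi_i$ and independent uniform signs $b_i$. Draw messages independently from $m_i+b_i\xi_i$, $i\in U$, and list them in uniformly random order as $O=(O_1,\dots,O_{|U|})$. Given $b_i$, their multiset has law $P_U+b_i\,\xi_i*P_{U\setminus\{i\}}$. Pinsker's inequality and independence of the signs give
$$\tfrac12\sum_i\Delta(i,U\setminus\{i\})^2\le\sum_i\mathrm I(b_i;O)\le\mathrm I(b;O)\le\sum_s\mathbb E\,\mathrm{KL}\big(P_{O_s\mid O_{<s},b}\,\|\,\bar m\big),$$
where $\bar m$ is the average of the $m_i$ over $U$.

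By convexity, each term can only grow if we also condition on the senders of $O_{<s}$. The conditional law is then the average of $m_j+b_j\xi_j$ over the $r=|U|-s+1$ remaining users, who form a uniform $r$-subset. At a message $y$, this average has mean $\bar m(y)$ and variance at most
$$\frac2{r|U|}\sum_{j\in U}m_j(y)^2\le\frac{2M}r\,\nu(y)\bar m(y).$$
Since $\mathrm{KL}\le\chi^2$, the term is at most $2M/r$. Summing over $r$ proves the lemma. ∎

The *overlap* of two nonnegative measures is the mass of their pointwise minimum. Put $\omega=p^2/(16M)$.

**Lemma 5.** Consider a family of measures, each bounded by $M\nu$ and of mass at least $p/2$. If their pairwise overlaps are at most $\omega$, the family has at most $4M/p$ members.

**Proof.** Otherwise choose $J$ members with $4M/p<J\le5M/p$. The pointwise inequality $\max_j\alpha_j\ge\sum_j\alpha_j-\sum_{j<j'}\min(\alpha_j,\alpha_{j'})$ gives
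$$M\ge Jp/2-J^2\omega/2\ge Jp/4>M,$$
a contradiction. ∎

**Proof of Theorem 1.** If $n\mu^2>\eta^{-1/2}$, the claim follows from $K(L)\le kL$. Otherwise apply Lemma 3, and note that $M=O(\eta^{-1/2})$.

*Step 1: a decoder for each user.* Let $S=\sum_{i\in I}t_i(v_{Z_i}-\mathbb Ev_{Z_i})$. By Hoeffding's inequality, projecting $S$ onto a centered ball of suitable radius $\Gamma=O(\sqrt{N\ln N})$ changes it by $O(1)$ in mean square. Let $F(H_I)$ be the projection of $\mathbb E[S\mid H_I]$ onto that ball, and set $F=0$ on multisets of probability zero. Projection is a contraction, so (c) gives $\mathbb E\|F-S\|^2=O(\eta N)$.

For every $y\in\mathcal Y$, define $f_i(y)=\mathbb EF(H_{I\setminus\{i\}}+y)$. The variable $\mathbb E[F-S\mid Z_i,Y_i]$ equals $f_i(Y_i)-t_iv_{Z_i}$ plus a constant. After centering, these variables are projections of $F-S$ onto mutually orthogonal subspaces. Bessel's and Markov's inequalities show that all but $N/8$ users satisfy
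$$\operatorname{Var}\big(f_i(Y_i)-t_iv_{Z_i}\big)=O(\eta).\tag{1}$$

*Step 2: two independent crowds.* Choose disjoint random sets $U_1,U_2\subset I$ of size $\lfloor N/3\rfloor$, and a random user $i$ outside them. Lemma 4, applied to $U_1\cup\{i\}$ and $U_2\cup\{i\}$, gives
$$\mathbb E\big[\Delta(i,U_1)^2+\Delta(i,U_2)^2\big]\le24M(1+\ln N)/N.$$
We can therefore fix $U_1,U_2$ so that at least $N/4$ users outside them satisfy
$$\Delta(i,U_1),\ \Delta(i,U_2)\le\rho:=\sqrt{96M(1+\ln N)/N}.$$
At least $N/8$ of these users also satisfy (1). Call them *good*.

*Step 3: shared decoders.* Join two good users $i,j$ if $m_i$ and $m_j$ have overlap greater than $\omega$. In that case, let $\alpha$ be their normalized pointwise minimum. Then $\omega(m_i-\alpha)$ and $\omega(m_j-\alpha)$ are perturbations of $i$ and $j$ respectively, so
$$\|(m_i-m_j)*P_{U_2}\|_1\le2\rho/\omega.$$
Alternate vertices of a shortest path are pairwise nonadjacent. By Lemma 5, every component has diameter $O(M)$. Choose a root in each component. A good user $i$ with root $r$ then satisfies $\|(m_i-m_r)*P_{U_2}\|_1=O(M^2\rho)$.

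Let $i\ne r$, and let $\xi$ be a perturbation of $i$. The sum $\sum_y\xi(y)(f_i-f_r)(y)$ is the integral of $F$ against $\xi*(m_r-m_i)*P_{I\setminus\{i,r\}}$. Both $P_{U_1}$ and $P_{U_2}$ are factors of this convolution. The sum therefore has norm at most
$$\Gamma\,\|\xi*P_{U_1}\|_1\,\|(m_r-m_i)*P_{U_2}\|_1=O\Big(\frac{M^3(\ln N)^{3/2}}{\sqrt N}\Big)=O(\sqrt\eta).\tag{2}$$
The last step uses $M=O(\eta^{-1/2})$ and $\eta\ge n^{-1/5}$.

Let $\chi$ be one coordinate of $f_i-f_r$, centered under $m_i$. Taking $\xi=\frac12(\operatorname{sgn}\chi-\mathbb E_{m_i}\operatorname{sgn}\chi)\,m_i$ in (2) gives $\mathbb E_{m_i}|\chi|=O(\sqrt\eta)$. Together with (1), this gives a vector $c_i$ for every good user, including each root, such that
$$\mathbb E\|f_r(Y_i)-c_i-t_iv_{Z_i}\|=O(\sqrt\eta).\tag{3}$$

*Step 4: counting clusters.* By (a), (3) and Markov's inequality, there is a constant $C_1$ such that each measure
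$$\alpha_{i,z}(y)=\mathbb P(Z_i=z,Y_i=y)\,\mathbf 1\big[\|f_r(y)-c_i-t_iv_z\|\le C_1\sqrt\eta\big]$$
has mass at least $p/2$. Within each component, choose a maximal family of points $c_i+t_iv_z$ at mutual distances greater than $2C_1\sqrt\eta$. The corresponding measures have disjoint supports within a component, and overlaps at most $\omega$ across components. By Lemma 5, the chosen points form a set $\mathcal C$ of size $O(M)$. For every good $i$ and every $z$, the point $c_i+t_iv_z$ is within $O(\sqrt\eta)$ of $\mathcal C$.

Let $V$ consist of the points $\lfloor Lc_i\rfloor+\lfloor Lt_i\rfloor v_z$ for good $i$, with floors taken coordinatewise. These lattice points lie within $O(1)$ of $L\mathcal C$, so $|V|=O(M)$. The set realizes each $\lfloor Lt_i\rfloor$. There are $\Omega(n)$ good users, and only $O(n/L)$ share any one value of $\lfloor Lt_i\rfloor$. Hence $V$ realizes $\Omega(L)$ values. ∎

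### Amplification Along Paths

Suppose user $i$ runs $k$-RR and sends $\phi_i(Z_i)$, where $\phi_i:[k]\to\mathcal Y$ is injective. For $z\ne z'$, let $\mathcal G_{z,z'}$ be the multigraph on $\mathcal Y$ with one edge $\{\phi_i(z),\phi_i(z')\}$ for each user. We adapt the clone argument of Feldman, McMillan and Talwar (2022), letting a whole path act as one clone.

**Theorem 2 (Central Privacy Upper Bound).** Suppose that in every $\mathcal G_{z,z'}$, the ends of each edge are joined by $D$ edge-disjoint paths of length at most $\ell$ that avoid that edge. Put $p_\ell=(e^{\epsilon_+}+k-1)^{-\ell}$. Then the protocol is $\mu$-GDP with
$$\mu=\frac{8(1+e^{\epsilon_+})}{\sqrt{p_\ell D}},$$
provided this number is at most $1$.

**Proof.** Let user $i$ change from $x$ to $x'$, and put $y=\phi_i(x)$ and $y'=\phi_i(x')$. Consider one of the $D$ paths from $y$ to $y'$. Whatever their data, its users all send their earlier endpoints with probability at least $p_\ell$. They all send their later endpoints with probability at least $p_\ell$. The resulting multisets consist of the interior vertices together with $y$ or $y'$, respectively.

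We may therefore declare each path *active* independently with probability $2p_\ell$. An active path contributes its interior and a uniform element of $\{y,y'\}$.

The event $Z_i\notin\{x,x'\}$ has the same probability and conditional output law on both datasets. On its complement, user $i$ sends $y$ with probability $(1\pm\beta)/2$, where $\beta=\tanh(\epsilon_i/2)$.

Reveal the active paths and the messages of all other users except $i$. There remain $m\sim1+\mathrm{Bin}(D,2p_\ell)$ shuffled messages in $\{y,y'\}$. Encode them as signs, with average $\Xi$. Their two laws have densities $1\pm\beta\Xi$ relative to uniform signs. By joint convexity and post-processing, the divergence in Definition 5 is at most
$$\mathbb E\big(2\beta\Xi-(e^\epsilon-1)(1-\beta\Xi)\big)_+\le2\,\mathbb E(\Xi-s_0)_+,\qquad s_0=\frac{\epsilon}{1+e^{\epsilon_+}},$$
where the expectation uses uniform signs. For $0\le s\le1$, Hoeffding's inequality gives
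$$\mathbb P(\Xi>s)\le\mathbb Ee^{-ms^2/2}\le\big(1-2p_\ell(1-e^{-s^2/2})\big)^D\le e^{-p_\ell Ds^2/2}.$$
For $s>1$ the probability is zero. Integrating from $s_0$, the divergence is at most
$$\sqrt{2\pi/(p_\ell D)}\;e^{-p_\ell Ds_0^2/2}\le\tfrac\mu6e^{-2\epsilon^2/\mu^2}.$$
Finally, $\partial_\mu\delta_\mu(\epsilon)=\Phi'(\epsilon/\mu-\mu/2)$. Integrating this derivative over $[\mu/2,\mu]$ gives
$$\delta_\mu(\epsilon)\ge\frac{\mu}{2\sqrt{2\pi}}e^{-2\epsilon^2/\mu^2-1/8}\ge\tfrac\mu6e^{-2\epsilon^2/\mu^2}.\qquad∎$$

### Comparison with Existing Results

Liu et al. (2023, 2024) and Chen, Cao and Ge (2024) study amplification for given personalized randomizers. The general theorem of Chen, Cao and Ge concerns a process that permutes the data first, so that budgets belong to positions. We study the setting of their estimation algorithms, where budgets belong to users. Since Theorem 1 needs only total variation, it also constrains their approximate GDP, which allows an additive error $O(n^{-1/2})$.

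Single-message lower bounds (Balle et al. 2019; Ghazi et al. 2019) and recent optimal designs (Shvets 2026; Takagi and Liew 2026) concern a common randomizer. With equal budgets and (R), $k$-RR is both fully efficient and $O(n^{-1/2})$-GDP, so the trade-off studied here does not arise. We know of no earlier lower bound for it.

| Protocol | Excess error | $n\mu^2$ |
|---|---|---|
| No budget in the message (Chen, Cao and Ge; $k=2$) | constant | $O(1)$ |
| Rounded budget attached (Theorem 2 with $\ell=1$) | $\eta$ | $O(\eta^{-1/2})$ |
| One digit erased (Algorithm 1) | $\eta$ | $O(\eta^{-(k-1)/(2k)})$ |
| Any protocol (Theorem 3) | $\eta$ | $\Omega(\eta^{-(k-1)/(2k)})$ |

*Table 1: Frequency estimation under the standing assumptions and (R).*

## Application to Frequency and Mean Estimation

Both constructions use the same estimator. Divide $[t_-,t_+]$ into $L$ equal intervals. Let $w_i\in\{0,\dots,L-1\}$ be the index of the interval containing $t_i$, called the *level* of user $i$. Put $\tilde t_i=t_-+(t_+-t_-)w_i/L$ and
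$$\hat\psi=\psi(u)+\frac{\sum_i\tilde t_ia_{Z_i}}{\sum_i\tilde t_it_i},\tag{4}$$
where $Z_i$ is the output of $k$-RR. This is unbiased, because $\mathbb E_\theta a_{Z_i}=t_i(\psi(\theta)-\psi(u))$. Moreover,
$$\frac{(\sum_i\tilde t_it_i)^2}{\sum_i\tilde t_i^2}=T-\min_\lambda\sum_i(t_i-\lambda\tilde t_i)^2\ge T-\frac n{L^2}.$$
Hence
$$\mathbb E_\theta\|\hat\psi-\psi(\theta)\|^2\le\frac{\max_i\mathbb E_\theta\|a_{Z_i}\|^2}{T-n/L^2}.\tag{5}$$
In the range of Definition 3, the numerator is $\sigma^2+O(n^{-1/3})$. For frequencies it equals $\sigma^2$ for every $\theta$. So for a suitable constant $C$ and any $L\ge C\eta^{-1/2}$, a protocol is $\eta$-efficient if the aggregator can compute $\sum_iv_{Z_i}$ and $\sum_iw_iv_{Z_i}$.

### Frequency Estimation

> **Algorithm 1: Frequency estimation with one erased digit**
>
> **Input:** data $x_i$, budgets $\epsilon_i$, and a base $B\ge2$. Set $L=B^k$.
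>
> 1. User $i$ writes $w_i=\sum_{j=1}^kw_{i,j}B^{j-1}$ in base $B$.
> 2. User $i$ draws $Z_i$ by $k$-RR and sends $\big(Z_i,(w_{i,j})_{j\ne Z_i}\big)$.
> 3. Messages and budgets are shuffled separately.
> 4. For $j\ne z$, the aggregator reads $W_{z,j}=\sum_{i:Z_i=z}w_{i,j}$ from the messages.
> 5. Using the budgets, it sets $W_{z,z}=\sum_iw_{i,z}-\sum_{z'\ne z}W_{z',z}$.
> 6. It computes $\sum_{i:Z_i=z}w_i=\sum_jB^{j-1}W_{z,j}$ and returns (4).

For $k=2$, this encoding is the classical sparse ruler, which measures $B^2$ distances with $2B$ marks (see Leech 1956). Balle et al. (2020) also use digits for shuffled summation, sending them in separate messages.

**Theorem 3.** For frequency estimation with $e^{2\epsilon_-}>(k-1)(k-2)/2$, spread budgets and $n^{-1/5}\le\eta\le\eta_0$,
$$n\,\mu^*(\eta)^2=\Theta\big(\eta^{-(k-1)/(2k)}\big).$$
The same holds if the supremum in Definition 3 ranges over all $\theta$.

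**Proof.** *Upper bound.* Choose $B^k=\Theta(\eta^{-1/2})$ large enough. By (5), Algorithm 1 meets the error bound at every $\theta$. Each level has at least $r=\Omega(n/B^k)$ users.

Fix $z\ne z'$ and the digits in all other positions. The corresponding part of $\mathcal G_{z,z'}$ is a complete bipartite graph with $B$ vertices on each side. Its edges are indexed by the two free digits $(a,b)$, and each has multiplicity at least $r$. The ends of $(a,b)$ are joined by the paths
$$(a,b+s),\quad(a+s,b+s),\quad(a+s,b),\qquad s=1,\dots,B-1,$$
with addition modulo $B$. These paths are edge-disjoint. Theorem 2 with $\ell=3$ and $D=(B-1)r$ gives $n\mu^2=O(B^{k-1})$.

*Lower bound.* Condition (R) holds by Lemma 2. Take $V$ from Theorem 1, and let $\mathcal W$ be the set of $\Omega(\eta^{-1/2})$ integers that it supplies. The map $y\mapsto y-(\sum_jy_j)e_k$ sends $c_w+we_z$ to $b_w+we_z$, where $b_w$ does not depend on $z$ and has coordinate sum $-w$. In particular, the $b_w$ are distinct.

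Deleting coordinate $z$ from $b_w$ gives the same vector as deleting it from $b_w+we_z$. Each such projection of $\{b_w\}$ therefore has at most $|V|$ points. The Loomis–Whitney inequality (Fact 1) gives $|\mathcal W|^{k-1}\le|V|^k$. Thus $1+n\mu^2=\Omega(\eta^{-(k-1)/(2k)})$, and the additive $1$ is absorbed because $\eta_0$ is small. ∎

### Mean Estimation

A mean is a single linear function of the frequencies, and this can permit smaller message sets. The next theorem determines the optimal exponent for every pattern.

**Theorem 4.** Assume (R) and spread budgets. For every $\gamma>0$ there are $c,C,\eta_0>0$ such that, for $n^{-1/5}\le\eta\le\eta_0$,
$$\frac{c\,\eta^{-\kappa/2}}{\log(1/\eta)}\le n\,\mu^*(\eta)^2\le C\,\eta^{-\kappa/2-\gamma}.$$

The proof uses covering by random translates, as in Green and Ruzsa (2019). It also uses a girth argument from the theory of fault-tolerant spanners (Althöfer et al. 1993; Chechik et al. 2010).

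**Proof.** *Lower bound.* Take $L$, $V$ and the realized set $\mathcal W$ from Theorem 1. For a uniform integer $s\in(-L,L)$, the set $\mathcal W+s$ contains any given element of $\{0,\dots,L-1\}$ with probability $\Omega(1)$. Hence $O(\log L)$ shifts cover that interval. The set $\bigcup_z(V+sv_z)$ realizes all of $\mathcal W+s$. Therefore
$$L^\kappa\le K(L)=O\big((1+n\mu^2)\log L\big).$$
A set realizing $L$ integers has at least $L$ distinct differences, so $\kappa\ge1/2$. The additive $1$ is again absorbed.

*Upper bound.* Let $L=\Theta(\eta^{-1/2})$ be a sufficiently large power of two. We will use $2L$ levels. Take a set of size $K=K(L)$ realizing $0,\dots,L-1$, with offsets $c_w$. For each pair $z\ne z'$, represent $w$ by the edge joining $(z,c_w+wv_z)$ to $(z',c_w+wv_{z'})$. This gives a simple graph on at most $2K$ vertices.

Some edges may have few alternative paths, so we first prune. Fix an integer $g\ge1/\gamma$, and put
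$$D_0=\Big\lfloor\frac{L}{32k^2K^{1+1/g}}\Big\rfloor.$$
Start with $G=\{0,\dots,L-1\}$, and apply these rules until neither applies:

1. Delete $w$ if, for some pair $z\ne z'$, the edges of $G\setminus\{w\}$ do not contain $D_0$ edge-disjoint paths of length less than $2g$ between the ends of $w$.
2. If, for some $1\le j\le L$, the interval $[\min G,\min G+j)$ contains fewer than $j/4$ elements of $G$, delete those elements.

We claim that $G$ remains nonempty. Consider the edges deleted by the first rule on account of one pair. Insert them in reverse order of deletion into $D_0$ classes, keeping each class free of cycles of length at most $2g$. This is always possible: otherwise each class would supply a short path that was present when the edge was deleted. By Fact 2, each class has at most $8K^{1+1/g}$ edges. The first rule thus deletes at most $L/4$ elements in total. The intervals used by the second rule are disjoint and lie in $[0,2L)$, so it deletes at most $L/2$. This proves the claim.

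Next we cover all levels by copies of $G$. Put $G'=G-\min G$. By the second rule, $|G'\cap[0,w]|\ge(w+1)/4$ for $0\le w<L$. Let $J\le L$ be a power of two, and let $s$ be uniform in $\{0,\dots,J-1\}$. Then $s+G'$ contains each $w$ with $J/2<w+1\le J$ with probability at least $1/8$. Taking $O(\log L)$ shifts for each $J$ covers $\{0,\dots,L-1\}$ by translates contained in $[0,2L)$. Their reflections under $w\mapsto2L-1-w$ cover the remaining levels.

All $2L$ levels are now covered by $O(\log^2L)$ copies of the form $s\pm G$, each contained in the level range. Divide each level's interval equally among the copies containing it. Every copy then has at least $r=\Omega(n/(L\log^2L))$ users at each of its levels.

A user assigned to level $w_i=s\pm w$ of the copy $s\pm G$ sends the name of the copy, the symbol $Z_i$, and the point $c_w+wv_{Z_i}$. From this message the aggregator computes
$$sv_{Z_i}\pm(c_w+wv_{Z_i})=w_iv_{Z_i}\pm c_w.$$
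The sum of the offsets $\pm c_w$ is determined by the multiset of budgets. So the aggregator can evaluate (4), and the protocol is $\eta$-efficient.

Each user's edge has $r-1$ parallel edges, and the first rule supplies $D_0r$ further edge-disjoint paths. Theorem 2 applies with $\ell=2g$ and $D\ge(D_0+1)r/2$. It gives
$$n\mu^2=O_g\big(K^{1+1/g}\log^2L\big).$$
Since $K=L^{\kappa+o(1)}$ and $\kappa\le1$, this is $O_\gamma(\eta^{-\kappa/2-\gamma})$. ∎

For ratings $v_x=x$, the number $K(L)$ is the least size of a set of integers containing a $k$-term progression of each difference $1,\dots,L-1$. Write $\kappa_k$ for its exponent. The arithmetic Kakeya conjecture of Katz and Tao states that $\kappa_k\to1$ (Green and Ruzsa 2019, Conjecture 1). To our knowledge it is open. It implies the Minkowski-dimension Kakeya conjecture in every dimension.

**Corollary 1.** For each $k$, fix a budget interval on which (R) holds for ratings in $\{1,\dots,k\}$; Lemma 2 provides one. With spread budgets, as $\eta\to0$ and $n\ge\eta^{-5}$,
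$$\frac{\log\big(n\,\mu^*(\eta)^2\big)}{\log(1/\eta)}\longrightarrow\frac{\kappa_k}2.$$
Hence the arithmetic Kakeya conjecture holds if and only if these optimal exponents tend to $1/2$ as $k\to\infty$.

The value $1/2$ is the exponent obtained by simply attaching a rounded budget. Partial results on the conjecture transfer in both directions. The bound $\kappa_3\ge6/11$ of Katz and Tao (1999), recently improved by Farnamfar (2026), gives a privacy lower bound for three-level ratings. The construction showing $\kappa_k\le1-c/\log\log k$ (Green and Ruzsa 2019, Theorem 1.2) gives protocols that beat digit erasure for the mean when $k$ is large.

## Conclusion and Future Work

For spread budgets satisfying (R), a noninteractive single-message protocol cannot have both vanishing excess error and the $n^{-1/2}$ amplification rate. In the range $n^{-1/5}\le\eta\le\eta_0$, we determined the trade-off up to constants for frequencies. For means near the uniform distribution, we showed that its exponent is half of an arithmetic Kakeya exponent.

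We have not optimized the constants. Smaller $\eta$, budgets for which (R) fails, approximate local privacy, and protocols with interaction or several messages per user remain to be studied.

## Appendix

### Combinatorial Facts

**Fact 1 (Loomis and Whitney 1949).** If $P\subset\mathbb Z^k$ is finite and $\pi_z$ deletes coordinate $z$, then $|P|^{k-1}\le\prod_z|\pi_z(P)|$.

**Fact 2 (Moore bound; see Althöfer et al. 1993).** A simple graph on $m$ vertices with no cycle of length at most $2g$ has at most $m+m^{1+1/g}$ edges.

### Proof of Lemma 3

*Step 1: efficiency leaves little conditional variance.* Represent each randomizer as in Lemma 1. Until the last step, $Z_i$ denotes the resulting subset of $[k]$. For small $\tau\in\mathbb R^d$, put $\theta_\tau(x)=(1+\langle\tau,a_x\rangle)/k$. Under $\theta_\tau$, a user's pair has law
$$P_\tau(A,y)=P_0(A,y)(1+\langle\tau,s_A\rangle).$$
Its score is $\zeta_i=s_{Z_i}/(1+\langle\tau,s_{Z_i}\rangle)$, which has mean zero. Put $S_\tau=\sum_i\zeta_i$. The score of $H$ is $\mathbb E_\tau[S_\tau\mid H]$; let $J(\tau)$ be its mean squared norm.

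Restrict to $\|\tau\|\le cn^{-1/3}$, so that $\theta_\tau$ lies in the range of Definition 3. For one user, $P_\tau/P_0=1+O(n^{-1/3})$. By (R) and compactness, the gaps of nonsingletons are at least a constant $c'>0$. Lemma 1 gives
$$J(\tau)+\mathbb E_\tau\operatorname{Var}_\tau(S_\tau\mid H)=\sum_i\mathbb E_\tau\|\zeta_i\|^2\le\sigma^2T-c'\sum_iP_0(|Z_i|>1)+O(n^{2/3}).\tag{6}$$

We now use the van Trees argument (Gill and Levit 1995). Rescale a smooth bump to obtain a prior density $\lambda$ supported in this ball, with $\int\|\nabla\lambda\|^2/\lambda=O(n^{2/3})$. The divergence of $\tau\mapsto\psi(\theta_\tau)$ is $\sigma^2$. Integration by parts gives
$$\mathbb E\big\langle\hat\psi-\psi(\theta_\tau),\ \mathbb E_\tau[S_\tau\mid H]+\nabla\log\lambda(\tau)\big\rangle=\sigma^2.$$
By Cauchy–Schwarz,
$$\sigma^4\le\sup_\tau\mathbb E_\tau\|\hat\psi-\psi(\theta_\tau)\|^2\cdot\Big(\int J\lambda+O(n^{2/3})\Big).\tag{7}$$
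Since $n^{2/3}\le\eta n$, efficiency yields a $\tau$ with $J(\tau)\ge\sigma^2T-O(\eta n)$. Fix this $\tau$. By (6),
$$\mathbb E_\tau\operatorname{Var}_\tau(S_\tau\mid H)+\sum_iP_0(|Z_i|>1)=O(\eta n).\tag{8}$$

*Step 2: most messages determine a $k$-RR output.* The ordered list of messages determines $H$. So (8) and independence give $\sum_i\mathbb E_\tau\operatorname{Var}_\tau(\zeta_i\mid Y_i)=O(\eta n)$. There is thus a set $I_0$ of at least $n/2$ users satisfying
$$P_0(|Z_i|>1)+\mathbb E_\tau\operatorname{Var}_\tau(\zeta_i\mid Y_i)=O(\eta).$$
For these users, $\mathbb E_0q_{Z_i}=u$ implies $P_0(Z_i=\{z\})=1/k+O(\eta)$. In particular, $P_\tau(Z_i=\{z\})\ge3/(4k)$.

The $k$ values of $\zeta_i$ on singletons are at mutual distance $\Omega(1)$. Let $\hat z_i(y)$ index the value nearest to $\mathbb E_\tau[\zeta_i\mid Y_i=y]$. By Markov's inequality, $Z_i\ne\{\hat z_i(Y_i)\}$ has probability $O(\eta)$ under $P_\tau$, and hence under $P_0$.

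*Step 3: privacy limits rare messages.* Let $\nu$ be the average of the $n$ message laws under $\theta_\tau$. Put $M_0=C_0(1+n\mu^2)$, where $C_0\ge1$ will be chosen below, and let
$$\mathcal E_i=\{y:P_\tau(Y_i=y)>M_0\nu(y)\}.$$
Then $\nu(\mathcal E_i)\le1/M_0$.

Fix $\mathcal E\subseteq\mathcal E_i$. Draw the other users' data from $\theta_\tau$, and let $X$ count their messages in $\mathcal E$. Since $\operatorname{Var}X\le n/M_0$, Chebyshev's inequality gives an integer $j$ with $\mathbb P(X=j)=\Omega((1+n/M_0)^{-1/2})$. When $x_i=x$, the probability that at most $j$ of all messages lie in $\mathcal E$ is
$$\mathbb P(X\le j)-R_i(\mathcal E\mid x)\,\mathbb P(X=j).$$
The total variation bound survives averaging over the other users' data. Therefore
$$|R_i(\mathcal E\mid x)-R_i(\mathcal E\mid x')|=O\big(\mu\sqrt{1+n/M_0}\big)=O(\mu+C_0^{-1/2}).$$

For $i\in I_0$, take $\mathcal E=\mathcal E_i\cap\{\hat z_i=z\}$ and any $z'\ne z$. Lemma 1 and Step 2 give
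$$R_i(\mathcal E\mid z)-R_i(\mathcal E\mid z')=k\sum_AP_0(A,\mathcal E)\big(q_A(z)-q_A(z')\big)\ge kt_iP_0(Y_i\in\mathcal E)-O(\eta).$$
Summing over $z$ shows that $P_\tau(Y_i\in\mathcal E_i)=O(\eta+\mu+C_0^{-1/2})$, with an implied constant independent of $C_0$. We also have $\mu^2\le n^{-9/10}$. Choose $C_0$ large and then $\eta_0$ small, so that this probability is at most $1/(4k)$.

*Step 4: conditioning.* Let $I$ be the random set of users $i\in I_0$ with $|Z_i|=1$ and $Y_i\notin\mathcal E_i$. For each $i\in I_0$ and each $z$,
$$P_\tau(i\in I,\ Z_i=\{z\})\ge\frac1{2k}.$$
Users in $I_0$ thus belong to $I$ independently with probability at least $1/2$. Consequently $|I|\ge n/8$ with probability at least $1/2$.

Reveal $I$ and all pairs $(Z_j,Y_j)$ with $j\notin I$. Further conditioning cannot increase expected conditional variance. By (8), some revealed outcome has $N=|I|\ge n/8$ and, under the resulting conditional law,
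$$\mathbb E\operatorname{Var}\Big(\sum_{i\in I}\zeta_i\ \Big|\ H_I\Big)=O(\eta N).$$
Under this law the pairs indexed by $I$ remain independent. Identify each singleton $Z_i$ with its element. Then (a) holds, and (b) holds with $M=2M_0$.

Finally, $\zeta_i=t_ia_{Z_i}+O(n^{-1/3})$. The errors are independent, so their sum has variance $O(n^{1/3})=O(\eta N)$. Since $v_z-a_z$ is constant, (c) follows. ∎
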